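# Potential Functions Without Semidefinite Certificates: A Short Proof of the BnB-PEP Bound for Weakly Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Das Gupta, Van Parys, and Ryu on the subgradient method for weakly convex functions. Their proof is a semidefinite certificate found with Branch-and-Bound Performance Estimation Programming (BnB-PEP). We obtain the same potential function inequality and the same rate from the elementary contraction estimate for a strongly convex function and a three-line comparison. The argument needs no dual multipliers and no completion of squares. It also shows that the valid weights for this potential function form a polyhedron, from which we prove their optimality for every iteration count under a condition on the initial gap.

## 1 Introduction

Since the work of Davis and Drusvyatskiy [3, 4], the Moreau envelope has been the standard tool for analyzing the subgradient method on weakly convex functions. Das Gupta, Van Parys, and Ryu [2] sharpened this analysis by giving the envelope a weight that varies with the iteration. Their result [2, Theorem 1] is the one theorem of the paper that introduced BnB-PEP.

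However, its proof is hard to motivate. The weights and multipliers were inferred from numerical solutions of a nonconvex quadratic program. The proof then verifies them, either through a $5\times5$ positive semidefinite matrix or through a long expansion in three subgradients.

**Contribution.** We prove the theorem at full strength, including its per-iteration inequality and its whole stepsize range, in a few lines. A subgradient step on $f$ is also a subgradient step on the strongly convex proximal subproblem, and the constants $1-2h$ and $h^2$ in the theorem are the usual constants of such a step. As a complement, on which the proof does not depend, we determine all weights for which the potential function inequality holds.

### 1.1 Prior work

Performance estimation was introduced by Drori and Teboulle [5], and Taylor and Bach [9] used it to search for potential functions. Das Gupta, Van Parys, and Ryu extended that search to the weakly convex setup [2, §6.3]. Their two presentations of one certificate are the only earlier proofs of the theorem that we know.

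The closest argument to ours is that of Davis and Drusvyatskiy [3, Theorem 2.1 and Lemma 2.4]. The idea of bounding the next envelope value at the current proximal point is theirs, as is the use of a contraction toward that point. For strongly convex objectives, the contraction is classical; see, e.g., Nemirovski, Juditsky, Lan, and Shapiro [7, §2.1]. Davis and Drusvyatskiy give every envelope value the same weight and obtain a weaker bound. Our observation is that their ingredients already yield the sharper theorem of [2], once the function-value part and the distance part of the envelope are weighed separately.

Rubbens and Hendrickx [8] derived interpolation conditions for weakly convex functions with bounded subgradients and used them in performance estimation to improve on the guarantee of [2]. Li and Pan [6] proved an oracle lower bound of order $\epsilon^{-4}$, matching the subgradient method. Berg Thomsen, Upadhyaya, Goujaud, Dieuleveut, and Taylor [1] studied how to search among dual certificates for simple proofs. We use none of these results.

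### 1.2 Organization

In §2, we fix the notation and the setup. In §3.1, we prove the theorem. In §3.2, we recover the closed-form rate of [2], and in §3.3, we compare our proof with the original. In §4, we characterize the valid weights.

## 2 Background and problem setup

Write $\langle\cdot\mid\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm on $\mathbb R^d$, and $[a:b]$ for the integers from $a$ to $b$.

A function $F\colon\mathbb R^d\to\mathbb R$ is *$1$-strongly convex* if $F-\frac12\|\cdot\|^2$ is convex. Adding the subgradient inequalities of this convex function at $x$ and at $y$ gives strong monotonicity:

$$
\langle u-v\mid x-y\rangle\ge\|x-y\|^2,\qquad u\in\partial F(x),\ v\in\partial F(y).\tag{1}
$$

A function $f\colon\mathbb R^d\to\mathbb R$ is *$1$-weakly convex* if $f+\frac12\|\cdot\|^2$ is convex. Its subdifferential is $\partial f(x)=\partial\big(f+\frac12\|\cdot\|^2\big)(x)-x$. On such functions, every abstract subdifferential in the sense of [2, §2] agrees with this one.

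**Function class and method.** Write $\mathcal W_{1,L}$ for the class of $1$-weakly convex functions whose subgradients all have norm at most $L>0$. As in [2], a general modulus $\rho$ is reduced to $1$ by dividing $f$ by $\rho$, so our $L$ is the $\widetilde L$ of that paper. Let $f\in\mathcal W_{1,L}$ have finite infimum $f_\star$, which need not be attained. The subgradient method is

$$
x_{k+1}=x_k-hg_k,\qquad k\in[0:N],\tag{2}
$$

where $g_k\in\partial f(x_k)$ is arbitrary.

**Moreau envelope.** For each $x$, the function

$$
F_x(z)=f(z)+\|z-x\|^2
$$

is $1$-strongly convex, and $\partial F_x(z)=\partial f(z)+2(z-x)$. Its minimum value is the Moreau envelope $f_{(1/2)}(x)$. Its unique minimizer is the proximal point $y=\mathbf{prox}_{(1/2)f}(x)$, which is characterized by $2(x-y)\in\partial f(y)$.

**Performance measure and initial condition.** Let $y_k=\mathbf{prox}_{(1/2)f}(x_k)$. The envelope is differentiable, with

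$$
\nabla f_{(1/2)}(x_k)=2(x_k-y_k)
$$

[4, Lemma 2.2]. This vector is denoted $f'(y_k)$ in [2], and the performance measure is the average of its squared norm. The gradient formula serves only to name the quantity $4\|x_k-y_k\|^2$ that we bound. The initial condition is

$$
f(y_0)-f_\star+\|x_0-y_0\|^2\le R^2,\qquad R>0.\tag{3}
$$

## 3 Potential function analysis via contraction

### 3.1 Analytical convergence proof

**Potential function.** Let $h\in(0,1/2]$, and define

$$
b_{N+1}=0,\qquad b_k=4+(1-2h)b_{k+1},\qquad c_k=h^2b_{k+1},\qquad k\in[0:N],\tag{4}
$$

$$
\psi_k=b_k\big(f(y_k)-f_\star+\|x_k-y_k\|^2\big),\qquad k\in[0:N+1].\tag{5}
$$

Since $b_k=4\sum_{j=0}^{N-k}(1-2h)^j$, we have $0\le b_{k+1}\le b_k$.

**Convergence proof.** We have $g_k\in\partial F_{x_k}(x_k)$ and $0\in\partial F_{x_k}(y_k)$, so (1) gives $\langle g_k\mid x_k-y_k\rangle\ge\|x_k-y_k\|^2$. Hence

$$
\|x_{k+1}-y_k\|^2=\|x_k-y_k-hg_k\|^2\le(1-2h)\|x_k-y_k\|^2+h^2\|g_k\|^2.\tag{6}
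$$

Therefore

$$
\begin{aligned}
\psi_{k+1}
&\overset{a)}{\le} b_{k+1}\big(f(y_k)-f_\star\big)+b_{k+1}\|x_{k+1}-y_k\|^2\\
&\overset{b)}{\le} b_k\big(f(y_k)-f_\star\big)+(b_k-4)\|x_k-y_k\|^2+c_k\|g_k\|^2\\
&=\psi_k-4\|x_k-y_k\|^2+c_k\|g_k\|^2.
\end{aligned}
$$

Step $a)$ holds because $y_{k+1}$ minimizes $F_{x_{k+1}}$. Step $b)$ uses $b_{k+1}\le b_k$ and $f(y_k)\ge f_\star$ on the first term, and (6) and (4) on the second. Summing over $k$, with $\psi_{N+1}=0$, $\psi_0\le b_0R^2$, and $\|g_k\|\le L$, gives

$$
\sum_{k=0}^N4\|x_k-y_k\|^2\le L^2\sum_{k=0}^Nc_k+b_0R^2.\qquad\blacksquare
$$

This is the entire proof of the following statement.

**Theorem 1** (Das Gupta, Van Parys, and Ryu [2, Theorem 1]). *Let $N\ge0$ and $h\in(0,1/2]$. Suppose $f\in\mathcal W_{1,L}$ is bounded below and $x_0$ satisfies (3). Run (2) with arbitrary subgradients, and define $b_k$, $c_k$, and $\psi_k$ by (4) and (5). Then*

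$$
\|\nabla f_{(1/2)}(x_k)\|^2+\psi_{k+1}-\psi_k\le c_k\|g_k\|^2,\qquad k\in[0:N],
$$

*and*

$$
\frac1{N+1}\sum_{k=0}^N\|\nabla f_{(1/2)}(x_k)\|^2\le\frac1{N+1}\Big(L^2\sum_{k=0}^Nc_k+b_0R^2\Big).\tag{7}
$$

### 3.2 Closed-form rate

For completeness, we derive the explicit rate along the lines of [2]. Let $n=N+1$, $\kappa=R/L$, $q=1-2h$, and $s=2hn$. Geometric summation gives $b_k=\frac2h(1-q^{n-k})$ and $\sum_{k=0}^Nc_k=s-(1-q^n)$. Since $0\le q^n\le e^{-s}\le1/s$, the right-hand side of (7) satisfies

$$
\frac{L^2}{n}\Big[s-1+q^n+\frac{4\kappa^2n}{s}(1-q^n)\Big]\le\frac{L^2}{n}\Big[s-1+\frac{4\kappa^2n+1}{s}\Big].
$$

At $s=\sqrt{4\kappa^2n+1}$, the last bracket equals $2s-1$.

If this choice gives $h>1/2$, then $2s-1>n$. The bound $L^2(2s-1)/n$ then holds trivially, because $\nabla f_{(1/2)}(x_k)\in\partial f(y_k)$ has norm at most $L$. Together, the two cases give the following.

**Corollary 1** ([2, Corollary 1]). *For $f$ and $x_0$ as in Theorem 1, the method (2) with $h=\frac{\sqrt{4\kappa^2(N+1)+1}}{2(N+1)}$ satisfies*

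$$
\frac1{N+1}\sum_{k=0}^N\|\nabla f_{(1/2)}(x_k)\|^2\le\frac{L^2\big(2\sqrt{4\kappa^2(N+1)+1}-1\big)}{N+1}.
$$

### 3.3 Comparison with the BnB-PEP certificate

The proof in [2, §6.3.3] combines $f(y_k)\ge f_\star$ with three weak convexity inequalities. Two of them add up to our single use of (1). The third is taken at $y_{k+1}$ and can be rewritten as

$$
F_{x_{k+1}}(y_{k+1})+\tfrac12\|y_k-y_{k+1}\|^2\le F_{x_{k+1}}(y_k).
$$

That proof expands the weighted sum in $g_k$, $f'(y_k)$, and $f'(y_{k+1})$, and then isolates and discards the quadratic form of its semidefinite matrix. This form is

$$
\frac{b_{k+1}}8\big\|2hg_k-f'(y_k)+f'(y_{k+1})\big\|^2=\frac{b_{k+1}}2\|y_k-y_{k+1}\|^2.
$$

Thus the long calculation recovers, and then drops, exactly the square that the third inequality introduced. Step $a)$ uses only that $y_{k+1}$ is a minimizer. The subgradient at $y_{k+1}$, its cross terms, and the semidefinite matrix never arise.

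**Remark.** The weights also need no numerical search. Step $b)$ calls for $(1-2h)b_{k+1}=b_k-4$ and $h^2b_{k+1}=c_k$, and these are the recursions (4).

## 4 Optimal weights for the potential function

Fix $h\in(0,1/2]$ and write $E=f_{(1/2)}-f_\star$. Let $\mathcal V(h)$ be the set of nonnegative triples $(b^+,b,c)$ such that

$$
\|\nabla f_{(1/2)}(x)\|^2+b^+E(x-hg)\le bE(x)+c\|g\|^2\tag{8}
$$

for every $f\in\mathcal W_{1,L}$ with a global minimizer, every $x\in\mathbb R^d$, and every $g\in\partial f(x)$. In [2, §6.3.2], this set is replaced by a semidefinite inner approximation, over which the guarantee is optimized by branch-and-bound. We show that $\mathcal V(h)$ is described exactly by

$$
b\ge b^+,\qquad c\ge h^2b^+,\qquad b+c\ge4+(1-h)^2b^+.\tag{9}
$$

**Sufficiency.** Assume (9). Let $y=\mathbf{prox}_{(1/2)f}(x)$, $a=f(y)-f_\star\ge0$, and $r=\|x-y\|^2$, so that $E(x)=a+r$. As in §3.1, we have $\langle g\mid x-y\rangle\ge r$, and Cauchy–Schwarz gives $r\le\|g\|^2$. By the comparison $a)$ and the contraction (6),

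$$
\begin{aligned}
4r+b^+E(x-hg)&\le b^+a+\big(4+(1-2h)b^+\big)r+h^2b^+\|g\|^2\\
&\le b(a+r)+(c-h^2b^+)r+h^2b^+\|g\|^2\\
&\le bE(x)+c\|g\|^2.
\end{aligned}
$$

The second line uses the first and third conditions of (9). The last line uses the second condition and $r\le\|g\|^2$.

**Necessity.** It suffices to take $d=1$, since a univariate example extends to $\mathbb R^d$ as a function of the first coordinate. Consider the minimax concave penalty of Zhang [10],

$$
f(z)=\begin{cases}L|z|-z^2/2,&|z|\le L,\\ L^2/2,&|z|>L.\end{cases}
$$

It is $L$-Lipschitz, it attains $f_\star=0$, and $f(z)+\frac12z^2=L|z|+\frac12\max\{|z|-L,0\}^2$ is convex. So $f\in\mathcal W_{1,L}$.

Since $\partial f(0)=[-L,L]$, every $x$ with $|x|\le L/2$ has proximal point $0$ and $E(x)=x^2$. Since $f'(L)=0$, the point $L$ is its own proximal point and $E(L)=L^2/2$. Three choices of $(x,g)$ now give the three conditions in (9):

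| $x$ | $g$ | $x-hg$ | Inequality (8) |
|---|---|---|---|
| $L$ | $0$ | $L$ | $b^+L^2/2\le bL^2/2$ |
| $0$ | $L$ | $-hL$ | $b^+h^2L^2\le cL^2$ |
| $L/2$ | $L/2$ | $(1-h)L/2$ | $\big(4+(1-h)^2b^+\big)L^2/4\le(b+c)L^2/4$ |

This establishes the characterization.

**Theorem 2.** *For $h\in(0,1/2]$, a nonnegative triple $(b^+,b,c)$ belongs to $\mathcal V(h)$ if and only if it satisfies (9).*

**Minimizing the guarantee.** For fixed $h$, choosing the weights is now a linear program. Suppose $R\le L$, and define

$$
t_0=R^2,\qquad t_{k+1}=(1-h)^2t_k+h^2(L^2-t_k).
$$

By induction, $0\le t_k\le L^2$. Take any weights with $(b_{k+1},b_k,c_k)\in\mathcal V(h)$ for $k\in[0:N]$. Multiply the second condition of (9) by $L^2-t_k$ and the third by $t_k$, and add:

$$
L^2c_k+t_kb_k\ge4t_k+t_{k+1}b_{k+1}.
$$

Summing over $k$ and using $t_{N+1}b_{N+1}\ge0$ gives

$$
L^2\sum_{k=0}^Nc_k+b_0R^2\ge4\sum_{k=0}^Nt_k.
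$$

The weights (4) satisfy both conditions with equality and have $b_{N+1}=0$, so they attain this lower bound.

**Corollary 2.** *Let $N\ge0$, $h\in(0,1/2]$, and $R\le L$. Among all weights with $(b_{k+1},b_k,c_k)\in\mathcal V(h)$ for $k\in[0:N]$, the weights (4) minimize the right-hand side of (7).*

**Remark.** Corollary 2 concerns bounds of the form (7) obtained by telescoping (8). It does not claim that (7) is the exact worst-case performance of the method; see [8] for sharper bounds.

## 5 Conclusion

The BnB-PEP theorem for weakly convex functions follows from one contraction toward the proximal point and the definition of the Moreau envelope as a minimum. The same two steps, together with a single univariate example, determine every valid choice of weights. When $R\le L$, the weights that Das Gupta, Van Parys, and Ryu inferred numerically are optimal in this family for every $N$ and every $h\in(0,1/2]$.

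A natural next question is whether the improvements obtained from exact interpolation conditions [8] admit a comparably short proof.
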